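\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}
{\begin{trivlist}\item[]{\sc Proof.}}{\hfill$\Box$\end{trivlist}}

\begin{document}
\title{A short proof of Kurz's bound on the controlled convergence time in the Hegselmann--Krause dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-8mm}
\begin{center}
\small Keywords: bounded confidence, Hegselmann--Krause model, strategic agents, convergence time\\
MSC: 91D10, 93C55
\end{center}
\noindent\rule{\textwidth}{0.3mm}

\begin{abstract}
\noindent
We consider the one-dimensional Hegselmann--Krause model with $n$ non-strategic agents and $m\ge 1$ strategic agents, whose opinions are set by a controller. Kurz proved that, for every $\alpha\in[0,1]$, convergence can be enforced within $O(n^{2-2\alpha})$ time steps if $m=n^\alpha+12$. We give a short, self-contained proof. It yields the explicit bound $50(n/m)^2$ for all $1\le m\le n$. It also shows that $6n$ strategic agents can enforce convergence within two time steps, for which Kurz used $9n$ agents and a separate argument.
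\end{abstract}
\noindent\rule{\textwidth}{0.3mm}

\section{Introduction}

In the Hegselmann--Krause model \cite{HK}, each of $n$ agents holds a real opinion and repeatedly replaces it by the mean of all opinions within distance $1$. The process becomes stationary after $O(n^3)$ time steps \cite{BBCN,MT}. Wedin and Hegarty \cite{WH} found configurations that need $\Omega(n^2)$ steps, and a recent preprint of Ye and Goel \cite{YG} raises this to $\Omega(n^3)$.

Strategic agents, who may announce any opinion at any time, were added to the model in \cite{HKKNR}. Kurz \cite{Kurz} asked how much they can speed up convergence. Write $f(n,m)$ for the worst-case convergence time when $m$ strategic agents are used optimally. He proved $f(n,1)\in O(n^2)$ and $f(n,9n)\le 2$, see \cite[Corollary 9 and Theorem 14]{Kurz}. His main result \cite[Theorem 17]{Kurz} interpolates between these bounds:
\begin{equation}
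\label{eq_kurz}
f(n,n^\alpha+12)\in O\!\left(n^{2-2\alpha}\right)\qquad\text{for every }\alpha\in[0,1].
\end{equation}
His proof, the only earlier one we know of, has three stages. A ten-step algorithm sweeps through the agents, marking dense regions and splitting the influence graph elsewhere, while the opinions keep moving. The dense components and the remaining narrow ones are then contracted by two different procedures.

Here we derive all three bounds from two short lemmas. First, we cut the configuration along an arithmetic progression with spacing $O(\lceil n/m\rceil)$. By the pigeonhole principle, some translate of the progression is close to so few agents that \textit{all cuts can be made in a single time step}. Second, we contract the resulting blocks, with the $n$ agents taking turns in bringing a strategic agent to their block. A large block is harder to move but receives proportionally more help, so that \textit{one rate of contraction holds for all blocks}. The sweep, the marking, and the distinction between dense and sparse regions are no longer needed.

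The two local moves are taken from earlier work. Opening a gap by placing $3k$ strategic agents on either side, against $k$ non-strategic ones, is from the proof of \cite[Theorem 17]{Kurz}. Pulling at distance $1$ from the leftmost opinion is used in \cite[Section 4]{HKKNR} and throughout \cite{Kurz}. Choosing the cheapest translate of a grid is the shifting strategy of Hochbaum and Maass \cite{HM} and Baker \cite{Baker}. Our contribution is to combine these ideas with the turn-taking schedule. The proofs use no result from the literature.

Section~\ref{sec_model} fixes the model and records one elementary observation. Section~\ref{sec_main} contains the two lemmas and the resulting bounds, and Section~\ref{sec_conclusion} lists what remains open.

\section{The controlled Hegselmann--Krause dynamics}
\label{sec_model}

We work in the setting of \cite{Kurz}. Let $N=\{1,\dots,n\}$ be the set of non-strategic agents and $S$ a disjoint set of $m$ strategic agents. At time $t=0,1,2,\dots$, agent $j\in N\cup S$ has opinion $x_j(t)\in\mathbb{R}$. The \textit{neighbors} of $i\in N$ at time $t$ are the elements of
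$\mathcal{N}_i(t)=\{j\in N\cup S : |x_j(t)-x_i(t)|\le 1\}$, and
$$
x_i(t+1)=\frac{1}{|\mathcal{N}_i(t)|}\sum_{j\in\mathcal{N}_i(t)}x_j(t)\qquad\text{for all } i\in N.
$$
The strategic opinions are ours to choose at every time $t\ge 0$. A strategic agent that we do not place explicitly is \textit{idle}: it is put at $2+\max_{i\in N}x_i(t)$, where it is not a neighbor of any $i\in N$.

The system has \textit{converged} at time $t$ if any two non-strategic opinions are equal or more than $1$ apart. We let $f(n,m)$ be the least $T$ such that, for all starting opinions of the agents in $N$, the strategic agents can enforce convergence at some time $t\le T$. Since agents may stay idle, $f(n,m)$ is non-increasing in $m$.

\begin{definition}
For a non-empty set $B\subseteq N$, let $I(B,t)$ be the smallest closed interval containing the opinions of its members at time $t$. Its left endpoint is denoted by $l(B,t)$, and its length is the \emph{width} of $B$. A partition of $N$ into non-empty \emph{blocks} is \emph{separated} at time $t$ if the intervals of any two blocks are more than $1$ apart.
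\end{definition}

\begin{proposition}
\label{prop_blocks}
Suppose that a partition is separated at time $t$ and that every strategic agent is idle or lies in the interval of some block. Then all neighbors of the members of a block $B$ lie in $I(B,t)$, and $I(B,t+1)\subseteq I(B,t)$. In particular, the partition is separated at time $t+1$. If, moreover, all widths are at most $1$ at time $t$, then the system has converged at time $t+1$.
\end{proposition}
\begin{proof}
An agent outside $I(B,t)$ is idle or lies in the interval of another block, so it is not a neighbor of any member of $B$. A mean of points of $I(B,t)$ lies in $I(B,t)$. If $B$ has width at most $1$, then all its members have the same neighbors and move to the same point.
\end{proof}

\section{Bounding the convergence time by cutting and contracting}
\label{sec_main}

We spend the first time step on cutting the configuration into blocks of bounded width.

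\begin{lemma}
\label{lemma_cut}
Let $q$ be a positive integer with $m\ge 6n/q$. For any starting opinions, the strategic agents can be placed at time $0$ so that, at time $1$, there is a separated partition with all widths at most $2q-1$.
\end{lemma}
\begin{proof}
After a translation we may assume that no starting opinion is an integer. For an even integer $p$, let $k_p$ be the number of non-strategic agents starting in $(p-1,p+1)$. These numbers sum to $n$. The even integers form $q$ residue classes modulo $2q$, so one such class $P$ satisfies $\sum_{p\in P}k_p\le n/q$. For every $p\in P$ we place $3k_p$ strategic agents at $p-1$ and another $3k_p$ at $p+1$. This takes at most $6n/q\le m$ agents.

Let $p\in P$ and $i\in N$ with $x_i(0)>p$. All neighbors of $i$ lie strictly above $p-1$. Those strictly below $p+1$ are non-strategic, because we placed strategic agents at odd integers only. So there are at most $k_p$ of them. If there is any, then $p<x_i(0)<p+2$, and $i$ has at least $3k_p$ neighbors at $p+1$. Thus, in either case, at least three quarters of the neighbors of $i$ lie at or above $p+1$, which gives
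$$
x_i(1)>\tfrac14(p-1)+\tfrac34(p+1)=p+\tfrac12 .
$$
By symmetry, $x_i(0)<p$ implies $x_i(1)<p-\frac12$.

At time $1$, every non-strategic opinion therefore lies in one of the open intervals $\left(p+\frac12,\,p+2q-\frac12\right)$ with $p\in P$. These have length $2q-1$, and points from two different ones are more than $1$ apart. Grouping the agents by interval gives the partition.
\end{proof}

From now on the blocks are fixed sets of agents. They need not be connected in the influence graph, and their cardinalities are arbitrary.

\begin{lemma}
\label{lemma_contract}
Let $m$ and $W$ be positive integers. If at some time there is a separated partition with all widths at most $W$, then $m$ strategic agents can enforce convergence within $2(W-1)\lceil n/m\rceil+1$ further time steps.
\end{lemma}
\begin{proof}
Split $N$ arbitrarily into $\lceil n/m\rceil$ teams of at most $m$ agents each. The teams are \textit{active} in cyclic order, one per time step. At time $t$ we apply the following rule:
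\begin{quote}
For each active agent whose block $B$ has width greater than $1$, place one strategic agent at $l(B,t)+1$.
\end{quote}
This point lies in $I(B,t)$. By Proposition~\ref{prop_blocks}, the partition stays separated and the interval of each block can only shrink.

Consider a block $B$ that has width greater than $1$ and $k$ active members at time $t$. Put $l=l(B,t)$ and let $i\in B$. All neighbors of $i$ lie at or above $l$, and those strictly below $l+1$ belong to $B$. If there is any of the latter kind, then $l\le x_i(t)<l+2$, and $i$ has at least $k$ neighbors at $l+1$. Thus, in either case, a fraction of at least $k/(|B|+k)$ of the neighbors of $i$ lie at or above $l+1$. Since $k\le|B|$, we get
$$
x_i(t+1)\ge l+\frac{k}{|B|+k}\ge l+\frac{k}{2|B|}.
$$
So the width of $B$ drops by at least $1/(2|B|)$ for each active member.

Now run $2(W-1)$ full cycles. If a block $B$ still had width greater than $1$ at the end, this would have been true throughout. Each of its $|B|$ members is active once per cycle, so its width would have dropped by at least $\frac12$ per cycle, and hence from at most $W$ to at most $1$, a contradiction. Thus all widths are at most $1$, and by Proposition~\ref{prop_blocks} one more time step gives convergence.
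\end{proof}

\begin{theorem}
\label{thm_main}
For all positive integers $n$ and $m$ we have
$$
f(n,m)\le 2+4\left(\left\lceil\frac{6n}{m}\right\rceil-1\right)\left\lceil\frac{n}{m}\right\rceil .
$$
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lemma_cut} with $q=\lceil 6n/m\rceil$ and then Lemma~\ref{lemma_contract} with $W=2q-1$.
\end{proof}

\begin{corollary}
\label{cor_main}
For every positive integer $n$ we have
\begin{enumerate}
\item[(a)] $f(n,m)\le 50\,(n/m)^2$ for all integers $1\le m\le n$,
\item[(b)] $f(n,m)\le 50\,n^{2-2\alpha}$ for all $\alpha\in[0,1]$ and all integers $m\ge n^\alpha$, and
\item[(c)] $f(n,m)\le 2$ for all integers $m\ge 6n$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $m\le n$ we have $\lceil 6n/m\rceil-1\le 6n/m$ and $\lceil n/m\rceil\le 2n/m$, so that $f(n,m)\le 2+48(n/m)^2\le 50(n/m)^2$. For (b), use (a) with $\lceil n^\alpha\rceil\le n$ strategic agents and leave the others idle. In (c) we have $\lceil 6n/m\rceil=1$.
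\end{proof}

Part (b) contains Kurz's theorem (\ref{eq_kurz}), whichever way $n^\alpha+12$ is rounded, with a constant independent of $\alpha$. Part (a) contains $f(n,1)\in O(n^2)$, and part (c) contains $f(n,9n)\le 2$. Since for $n\ge2$ some starting configurations have not converged, $f(n,9n)\in\Theta(1)$ follows as well.

Although it is not needed above, we remark that the constant $6$ in Lemma~\ref{lemma_cut} and Theorem~\ref{thm_main} can be replaced by $3$, so that $f(n,3n)\le 2$. Translate so that no starting opinion is a multiple of $\frac12$, and choose $P$ as before. For each agent starting at some $y\in(p-1,p+1)$ with $p\in P$, place $\lfloor 2(p+1-y)\rfloor$ strategic agents at $p+1$ and $\lfloor 2(y-p+1)\rfloor$ at $p-1$. These are three agents in total, because we round down two non-integers with sum $4$. Since $\lfloor 2(p+1-y)\rfloor>2\left(p+\frac12-y\right)$, the agent at $y$ and its strategic agents at $p+1$ form a group with mean opinion greater than $p+\frac12$. If $x_i(0)>p$, then the neighbors of $i$ consist of such groups and of further agents at or above $p+1$. Hence $x_i(1)>p+\frac12$, and the rest of the proof is unchanged.

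\section{Conclusion}
\label{sec_conclusion}

One step of cutting, followed by a single contraction rule, enforces convergence in $O\!\left((n/m)^2\right)$ time steps for all $1\le m\le n$, and in two time steps for $m\ge 6n$.

We have not improved the exponent in (\ref{eq_kurz}), and we do not know whether it is optimal. The lower bound given in \cite[Lemma 18]{Kurz} is $f(n,n^\alpha)\in\Omega\!\left(n^{(2-2\alpha)/3}\right)$. In our proof, one factor $n/m$ is the width of the blocks and the other is the length of a cycle. Can further cuts during the contraction save part of the first factor? It would also be interesting to determine the infimum of all $c$ such that $f(n,\lceil cn\rceil)\le 2$ for all large $n$, which we have shown to be at most $3$.

\end{document}
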